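# Short-Horizon Policy Search Can Cycle with a Perfect Model and a Perfect Critic

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The value equivalence (VE) principle [8, 7] asks a model to reproduce the values of a set of policies rather than the transitions of the environment. The manuscript [11] proposes to take this set to be an algorithm's *policy-improvement path*, together with an optimal policy. Its Theorem 1 studies the update $\pi_{t+1}=\operatorname{argmax}_\pi\hat{\mathcal T}^k_\pi V^{\pi_t}$ and bounds the asymptotic value gap by a quantity that vanishes with the VE error.

That proof needs one stationary policy to attain the maximum in all states at once. Such a policy always exists for $k=1$, but need not exist for $k\ge2$. The natural remedy is to average over start states, as short-horizon actor-critic methods do [2, 9, 15]. In this work, we determine how far the guarantee extends to the averaged update in finite MDPs.

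Firstly, we show that it fails even when the model and the critic are exact and all stationary policies are available. On a deterministic four-state MDP with $k=2$ and $\gamma\ge0.98$, the update alternates forever between two policies that lose at least 60% of the optimal value. This happens with uniform, on-policy and replay-buffer start states.

We then locate the rollout length at which the guarantee returns. Let $C$ be the concentrability coefficient of the start distribution. A bound linear in the VE error holds when $C\gamma^k<1/2$. For every $k\ge2$ and $\gamma\ge0.98$, an exact model can cycle with $C\gamma^k$ below an absolute constant.

We also classify all finite random rollout lengths $N$, which include $\lambda$-returns and their truncations. Suppose that $\Pr(N>j)=\beta\lambda^j$ for all $j\ge1$ and some $\beta\le1$, and that the start distribution has full support. Then a one-step sup-norm VE error $\epsilon$ on the path and on an optimal policy gives a worst-case asymptotic gap of exactly
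$$\frac{2\,(1-\gamma\Pr(N>1))}{(1-\gamma)^2}\,\epsilon .$$
For every other law of $N$, an exact model can cycle once $\gamma$ is close enough to one.

## 2 Preliminaries

**Value Equivalence** is measured through Bellman operators. We consider finite MDPs with discount $\gamma\in(0,1)$, in which action sets may depend on the state. Policies are stationary and possibly stochastic. A model $(\hat r,\hat P)$ induces $\hat{\mathcal T}_\pi v=\hat r_\pi+\gamma\hat P_\pi v$. Its order-$k$ VE error at $\pi$ is a norm of $V^\pi-\hat{\mathcal T}^k_\pi V^\pi$, where $V^\pi$ is the real value [7]. The *exact* model is the environment itself, and all its VE errors are zero.

We fix an optimal policy $\pi^*$ with value $V^*$. We write $x_t=V^*-V^{\pi_t}\ge0$ and $\|v\|_\mu=\sum_s\mu(s)|v(s)|$.

**Short-Horizon Policy Search** unrolls a candidate policy in the model and bootstraps with the value of the current policy. Let $N$ be a random positive integer and let $w_j=\Pr(N>j)$, so that $w_0=1$ and $w_j\downarrow0$. For a start distribution $\mu$, the objective is
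$$F_t(\pi)=\mu^\top\mathbb E\big[\hat{\mathcal T}^N_\pi V^{\pi_t}\big]=\mu^\top V^{\pi_t}+\sum_{j\ge0}w_j\gamma^j\mu^\top\hat P_\pi^j\hat A_\pi. \tag{1}$$
Here $\hat A(s,a)=\hat r(s,a)+\gamma\hat P(s,a)V^{\pi_t}-V^{\pi_t}(s)$ is the model advantage and $\hat A_\pi(s)=\sum_a\pi(a|s)\hat A(s,a)$. The second form follows by telescoping.

Unless stated otherwise, the path $\mathfrak P=\{\pi_1,\pi_2,\dots\}$ satisfies $\pi_{t+1}\in\operatorname{argmax}_\pi F_t(\pi)$. For $N\equiv k$ and full-support $\mu$, this is the update of [11] whenever the latter exists.

A policy is a *critical point* of $F_t$ if no feasible direction has a positive derivative. Equivalently, in each state it uses only actions with the largest partial derivative. Every local maximizer is a critical point.

**Concentrability** [12] compares the states visited by rollouts with the start states. For full-support $\mu$, we set $C=\sup_{\pi,j,s}(\mu^\top\hat P^j_\pi)(s)/\mu(s)$.

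## 3 Cycles in the Policy-Improvement Path

Place four *junctions* $1,2,3,4$ on a ring. Each has two actions:

- *Move* leads to the next junction and pays $1$.
- *Stay* returns to the same junction. It pays $0$ at odd junctions and $1/3$ at even ones.

Let $\mathcal M_L$ be the MDP in which each of these eight edges is a separate path of $L$ steps, paying the edge's reward at every step. Only junctions have a choice of action, and $\mathcal M_1$ has four states.

Always moving is optimal, with value $1/(1-\gamma)$. Let $\pi^A$ stay at $2$ and $3$ and move elsewhere. Let $\pi^B$ stay at $4$ and $1$ and move elsewhere. Denote by $d^\pi$ the discounted state distribution of $\pi$ when the initial state is uniform on $\{2,4\}$.

**Theorem 1.** *Let $N\equiv k=2L$ and $\gamma^L\ge0.98$. Run the update on $\mathcal M_L$ with the exact model from $\pi_1=\pi^A$. Let the start distribution at iteration $t$ follow one of three rules: uniform, $d^{\pi_t}$, or $\frac1t\sum_{i\le t}d^{\pi_i}$. Then each maximizer is unique, and the path is $\pi^A,\pi^B,\pi^A,\dots$. Moreover, $x_t(s)\ge0.6/(1-\gamma)$ for all $t$ and $s$.*

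*Proof.* See Appendix 7.1. □

The mechanism is visible for $k=2$. Policy $\pi^A$ idles at junction 3, whose value is therefore zero. The new policy repairs this. A rollout from 2 can now pass through 3 and end at 4, so moving at 2 pays off. A rollout that moves from 1 would then end exactly at 3, where the critic still reports zero. The cheapest way to avoid this is to idle at 1, which recreates the defect on the opposite side of the ring.

No statewise maximizer exists here: it would have to be $\pi^B$, which has a lower $k$-step value than $\pi^A$ at junction 1. Thus Theorem 1 does not contradict [11] when such maximizers are assumed to exist. It shows that the assumption cannot be removed by averaging, however well the model is learned.

## 4 Policy Search with a Fixed Rollout Length

Long rollouts reduce the weight of the critic. The next theorem shows how long they must be.

**Theorem 2.** *Let $N\equiv k$.*

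*(i) Suppose that $\mu$ has full support, $C\gamma^k<1/2$, and $\|V^\pi-\hat{\mathcal T}^k_\pi V^\pi\|_\mu\le\epsilon$ for all $\pi\in\mathfrak P\cup\{\pi^*\}$. Then*
$$\limsup_{t\to\infty}\|x_t\|_\mu\le\frac{2\epsilon}{1-2C\gamma^k}.$$

*(ii) For every $k\ge2$ and $\gamma\ge0.98$, there is a deterministic MDP with rewards in $[0,1]$ such that, with the exact model and uniform $\mu$, we have $C\gamma^k\le10^9$ and some path of unique maximizers has period two. On this path, $x_t(s)\ge0.6\gamma^k/(1-\gamma)$ for all $t$ and $s$.*

*Proof.* See Appendix 7.2. □

Consider exact models with coefficient at most $C$, and $\gamma\ge0.98$. Convergence is guaranteed for $k>\log_{1/\gamma}(2C)$, and it can fail for every $2\le k\le\log_{1/\gamma}(10^{-9}C)$. The two thresholds differ by $O(1/(1-\gamma))$, independently of $C$. In particular, no length $k\ge2$ chosen from $\gamma$ alone is safe. We have not optimized the constant $10^9$. In $\mathcal M_L$, the uniform distribution has $C\le8$.

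The gap in (ii) also has the largest possible order. With the exact model and rewards in $[0,1]$, every update satisfies $\|x_{t+1}\|_\mu\le2\gamma^k/(1-\gamma)$, by Eq. (6) below.

## 5 Policy Search with Random Rollout Lengths

We now ask which laws of $N$ admit a guarantee without concentrability. Borrowing a term from economics [13, 10], we call $N$ *quasi-hyperbolic* if
$$w_j=\beta\lambda^j\quad\text{for all }j\ge1,\qquad\text{for some }\beta\in[0,1],\ \lambda\in[0,1).$$
These laws are the mixtures of a one-step return and an untruncated $\lambda$-return.

### 5.1 Exact Error Bound for Quasi-Hyperbolic Rollouts

**Theorem 3.** *Let $N$ be quasi-hyperbolic and let $\mu$ have full support. Suppose that each $\pi_{t+1}$ is a critical point of $F_t$, and that $\|V^\pi-\hat{\mathcal T}_\pi V^\pi\|_\infty\le\epsilon$ for all $\pi\in\mathfrak P\cup\{\pi^*\}$. Then*
$$\|x_{t+1}\|_\infty\le\frac{\gamma(1-w_1)}{1-\gamma w_1}\|x_t\|_\infty+\frac{2\epsilon}{1-\gamma},\qquad\limsup_{t\to\infty}\|x_t\|_\infty\le\frac{2(1-\gamma w_1)}{(1-\gamma)^2}\epsilon. \tag{2}$$
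*For every such $N$, every $\gamma$ and every $\epsilon>0$, the second bound cannot be lowered uniformly over MDPs, models and full-support start distributions. This remains true when $\hat P=P$, $|\hat r-r|\le\epsilon$, and each $F_t$ has a unique critical point.*

*Proof.* See Appendix 7.3. □

The optimal constant depends on the law only through $\Pr(N>1)$. The model in the lower bound has one-step VE error at most $\epsilon$ for *every* policy, so enlarging the policy set beyond the path cannot improve (2).

### 5.2 Cycles for All Other Rollouts

**Theorem 4.** *Suppose that $N$ is not quasi-hyperbolic. There are an MDP, two deterministic policies $\pi^0,\pi^1$, and $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1)$, both policies are suboptimal, and there is a full-support $\mu$ for which, with the exact model and $\pi_t=\pi^b$, the only critical point of $F_t$ is $\pi^{1-b}$.*

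*Proof.* See Appendix 7.4. □

**Discussions.** Theorem 4 covers every $\lambda$-return with $\lambda>0$ that is truncated at a length $k\ge2$. It does not require a global optimizer. The proof shows that projected gradient ascent on $F_t$ gives the same cycle with any fixed step size, if enough steps are taken per critic update. For $N\equiv k$ and a large step size, three steps suffice.

With the exact model, a single projected step cannot decrease values, because the gradient at $\pi_t$ is a statewise nonnegative multiple of the advantage. Our cycles therefore concern actors that are optimized repeatedly against a frozen critic.

## 6 Related Work

The closest work is that of Efroni et al. [4], who prove convergence for two multi-step forms of policy iteration. Their $h$-PI optimizes a nonstationary plan and keeps its first action, whereas (1) uses one policy throughout the rollout. Their $\kappa$-PI is the case $\beta=1$, in which a statewise maximizer exists. Theorem 3 recovers their contraction factor in that case, and they also give an error propagation bound. The additions here are the case $\beta<1$, the matching example for every quasi-hyperbolic law, and the converse in Theorem 4.

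The same authors show that multi-step greedy updates can lose monotonicity under soft policy updates [5] and contraction under partial evaluation [6]. Our cycles use full updates and exact evaluation. DeWeese and Qu [3] study a different $k$-step objective, in which a deterministic policy is resampled every $k$ steps.

For one-step approximate policy iteration, the order $(1-\gamma)^{-2}$ is known to be tight [1]. Our example for Theorem 3 borrows from [1] the use of a self-loop to accumulate a small error. Theorem 2(i) is a short concentrability argument in the style of [12]. That non-geometric weights make plans inconsistent over time goes back to Strotz [14]. Theorems 3 and 4 show that convergence of policy search tolerates exactly one kind of inconsistency, namely extra weight on the first step.

## 7 Proofs

### 7.1 Proof of Theorem 1

We first study $\mathcal M_1$ with discount $g\in[0.98,1)$. Put $D=\frac1{3(1-g)}$. The values $V=V^{\pi^A}$ are
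$$V(1)=1+gD,\quad V(2)=D,\quad V(3)=0,\quad V(4)=1+g+g^2D.$$
The actions of $\pi^A$ have zero advantage. Those of $\pi^B$ have advantages $-c_1,-c_2,c_3,-c_4$, where
$$c_1=1-\tfrac23g,\quad c_2=D-1,\quad c_3=1+g+g^2+g^3D,\quad c_4=\tfrac23(1-g^2).$$
Let $G=gc_3-c_2=\frac23(1+g+g^2+g^3)$. We will use
$$c_1\le0.35,\quad gc_1\ge\tfrac13,\quad gc_2\ge15.3,\quad(1-g)c_3\ge\tfrac13,\quad c_4\le\tfrac43(1-g)\le0.03,\quad G\ge2.5.$$

Let $p_s$ be the probability that $\pi$ takes the action of $\pi^B$ at $s$. Put $q_s=1-p_s$ and $Q=\sum_sq_s$. Define $u_s^{(n)}(p)=(\mathcal T^n_\pi V-V)(s)$ and $\ell_s=u^{(2)}_s(\mathbf 1)-u^{(2)}_s(p)$.

**Lemma 1.** *(a) $\sum_s\ell_s\ge Q/5$.*

*(b) Let $\nu\ge0$ satisfy $\nu_3\le\nu_4\le\nu_2$, $\nu_1\le\nu_2$ and $0<(1-g)\nu_4\le2.1\nu_1$. Then $\sum_s\nu_s\ell_s>0$ unless $q=0$.*

*Proof.* Summing advantages over two steps gives
$$\begin{aligned}u^{(2)}_1&=-c_1p_1(1+gp_1)-gc_2q_1p_2,&u^{(2)}_2&=-c_2p_2(1+gq_2)+gc_3p_2p_3,\\u^{(2)}_3&=c_3p_3(1+gq_3)-gc_4p_3p_4,&u^{(2)}_4&=-c_4p_4(1+gp_4)-gc_1q_4p_1.\end{aligned}$$
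Therefore
$$\begin{aligned}\ell_1&\ge q_1(gc_2p_2-3c_1),\\\ell_2&\ge Gq_2+gc_3p_2q_3,\\\ell_3&=c_3q_3(1-gp_3)-gc_4(1-p_3p_4)\ge0.3q_3-c_4q_4,\\\ell_4&\ge q_4(p_1/3-3c_4).\end{aligned}\tag{3}$$

For (a), use $gc_2q_1p_2\ge2(q_1-q_2)$ and $q_4p_1\ge q_4-q_1$. The sum of (3) is then at least $0.6q_1+0.5q_2+0.3q_3+0.2q_4$.

For (b), since $1/3\ge5c_4$, we have $\ell_4\ge2c_4q_4-5c_4q_1$. Put $Z=3c_1\nu_1+5c_4\nu_4$. Using $\nu_3\le\nu_4$ and $q_1\le q_1p_2+q_2$, we obtain
$$\sum_s\nu_s\ell_s\ge(gc_2\nu_1-Z)q_1p_2+(G\nu_2-Z)q_2+gc_3\nu_2p_2q_3+c_4\nu_4q_4.$$
All four coefficients are positive, because $Z\le15.05\nu_1$ and $Z\le1.2\nu_2$. The right side vanishes only if $q=0$. □

*Proof of Theorem 1.* Put $g=\gamma^L$ and $\Lambda=(1-g)/(1-\gamma)$. At the junctions of $\mathcal M_L$, values and advantages are $\Lambda$ times those above. Elsewhere the advantages are zero.

For a state $y$, let $s(y)$ be the first junction reached from $y$, and let $j(y)\in\{0,\dots,L-1\}$ be its distance. A rollout of length $2L$ contains exactly two decisions, at times $j(y)$ and $j(y)+L$. Thus, when $\pi_t=\pi^A$,
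$$F_t(\pi^B)-F_t(\pi)=\Lambda\sum_s\nu_s\ell_s,\qquad\nu_s=\sum_{y:\,s(y)=s}\gamma^{j(y)}\mu(y). \tag{4}$$
For uniform $\mu$ the $\nu_s$ are equal, and Lemma 1(a) applies.

Under $\pi^A$, the junction sequences from the two initial states are $2,2,\dots$ and $4,1,2,2,\dots$. For $\mu=d^{\pi^A}$, up to the factor $L(1-\gamma)/2$, a visit at time zero contributes $1/L$ to $\nu$, and a visit at time $mL>0$ contributes $g^m$. With $Y=(g+g^2)/(1-g)$, the weights for $d^{\pi^A}$ and $d^{\pi^B}$ are
$$\nu^A=(g,\ 1/L+Y,\ 0,\ 1/L),\qquad\nu^B=(0,\ 1/L,\ g,\ 1/L+Y).$$
Inductively, the current policy accounts for at least half of the path so far. Both remaining rules therefore give, up to scale, $\nu=\nu^A+\theta\nu^B$ with $\theta\in[0,1]$. This vector has the orderings required by Lemma 1(b), and
$$0<(1-g)\nu_4\le2(1-g)+g+g^2\le2\le2.1\nu_1.$$

Hence $\pi^B$ is the unique maximizer in all cases. Rotation by two junctions exchanges $\pi^A$ and $\pi^B$, which proves the cycle. Finally, $V(4)$ is the largest junction value, so
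$$x_t(y)\ge\gamma^{j(y)}\Lambda\big(3D-V(4)\big)=\frac{2g^2\gamma^{j(y)}}{3(1-\gamma)}. \tag{5}$$
Since $\gamma^{j(y)}\ge g$ and $\frac23g^3>0.6$, the gap bound follows. □

### 7.2 Proof of Theorem 2

*Proof of (i).* Write $\pi=\pi_{t+1}$. We use, in order, the VE bound at $\pi^*$, the optimality of $\pi$ together with $V^{\pi_t}\le V^*$, and the VE bound at $\pi$:
$$\begin{aligned}\mu^\top V^*&\le\epsilon+\gamma^k\mu^\top\hat P^k_{\pi^*}x_t+\mu^\top\hat{\mathcal T}^k_{\pi^*}V^{\pi_t}\\&\le\epsilon+\gamma^k\mu^\top\hat P^k_{\pi^*}x_t+\mu^\top\hat{\mathcal T}^k_\pi V^*\\&\le2\epsilon+\gamma^k\mu^\top\hat P^k_{\pi^*}x_t+\gamma^k\mu^\top\hat P^k_\pi x_{t+1}+\mu^\top V^\pi.\end{aligned}\tag{6}$$
Thus $(1-C\gamma^k)\|x_{t+1}\|_\mu\le2\epsilon+C\gamma^k\|x_t\|_\mu$. Taking the limit superior proves (i). □

*Proof of (ii).* Let $L\ge1$ be the largest integer with $2L\le k$ and $g=\gamma^L\ge0.98$. If $k=2L$, use $\mathcal M_L$ and Theorem 1.

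Otherwise, attach to each junction an incoming tree of single-action states with zero rewards. Its trunk has one state at each distance $1,\dots,k-2L-1$. It also has $R=\lceil10^8\gamma^{-k}\rceil$ disjoint branches, each with one state at every distance $k-2L,\dots,k-L-1$. Extend $s(y)$ and $j(y)$ to these states.

A rollout from $y$ contains $n(y)=\lceil(k-j(y))/L\rceil\ge2$ decisions, with equality exactly when $j(y)\ge k-2L$. Let $W_n$ be the sum of $\gamma^{j(y)}$ over states with $s(y)=1$ and $n(y)=n$. By symmetry, when $\pi_t=\pi^A$, the difference $F_t(\pi^B)-F_t(\pi)$ is a positive multiple of
$$W_2\sum_s\ell_s-\sum_{n\ge3}W_n\sum_s\big(u_s^{(n)}(p)-u_s^{(n)}(\mathbf 1)\big). \tag{7}$$

In the four-state ring, the first $i$ actions of $\pi$ agree with $\pi^B$ except with probability at most $iQ$. Rewards lie in $[0,1]$. After two or more steps, $\pi^B$ is at junction 1 or 4, where $V\ge\max V-1$. Hence
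$$u_s^{(n)}(p)-u_s^{(n)}(\mathbf 1)\le Q\sum_{i=0}^n(i+1)g^i. \tag{8}$$

There are two cases.

- If $k=2L+1$, only junctions have $n(y)>2$. They have $n(y)=3$, and $W_3=1$.
- If $k\ge2L+2$, maximality of $L$ gives $g^2\le\gamma^{L+1}<0.98$, so $g<0.99$. Each junction has at most three states at each distance $j<k-2L$. Thus $\sum_{n\ge3}W_n\le3/(1-\gamma)\le3L/(1-g)\le300L$.

In both cases, (8) is at most $10^4Q$ for every $n$ that occurs. The branches give $W_2\ge RL\gamma^k\ge10^8L$. By Lemma 1(a), expression (7) is at least $(2\cdot10^7-1.2\cdot10^7)LQ$. So $\pi^B$ is the unique maximizer, and rotation gives the cycle. The gap follows from (5) and $j(y)\le k$.

It remains to bound $C$. Every transition lowers $j(y)$ by one modulo $L$. For uniform $\mu$, the coefficient is therefore at most the size of the largest residue class. This is at most $8$ in $\mathcal M_L$, and at most $4(R+k/L+1)$ with the trees. In the first case above, $k/L\le3$. In the second, $\gamma^{-k}=g^{-k/L}\ge k/(100L)$. Hence $C\le10^9\gamma^{-k}$. □

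### 7.3 Proof of Theorem 3

*Proof of the upper bound.* Write $\pi=\pi_{t+1}$ and $B=\hat A+\epsilon$. Replacing $\hat A$ by $B$ changes (1) by a constant. The VE bounds at $\pi_t$, $\pi^*$ and $\pi$ give, respectively,
$$B_{\pi_t}\ge0,\qquad B_{\pi^*}\ge(I-\gamma\hat P_{\pi^*})x_t,\qquad(I-\gamma\hat P_\pi)(x_t-x_{t+1})\ge B_\pi-2\epsilon. \tag{9}$$

Put $U=(I-\gamma\lambda\hat P_\pi)^{-1}B_\pi$ and $m_j=\mu^\top\hat P_\pi^j$. The partial derivative of the objective in $\pi(a|s)$ is
$$\sum_{j\ge0}\gamma^jm_j(s)\big[w_jB(s,a)+\gamma w_{j+1}\hat P(s,a)U\big].$$
Since $\mu(s)>0$ and $w_1w_j\le w_{j+1}\le\lambda w_j$, this is a positive multiple of $B(s,a)+\gamma\kappa(s)\hat P(s,a)U$ for some $\kappa(s)\in[w_1,\lambda]$. Neither the multiple nor $\kappa(s)$ depends on $a$.

Criticality and $U=B_\pi+\gamma\lambda\hat P_\pi U$ now imply, for every policy $\sigma$ and in every state,
$$U\ge B_\sigma+\gamma\kappa\,\hat P_\sigma U+\gamma(\lambda-\kappa)\,\hat P_\pi U. \tag{10}$$
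Taking $\sigma=\pi_t$ gives $\min U\ge\gamma\lambda\min U$, so $U\ge0$. Taking $\sigma=\pi^*$ then gives $U\ge B_{\pi^*}+\gamma w_1\hat P_{\pi^*}U$. By (9),
$$U\ge(I-\gamma w_1\hat P_{\pi^*})^{-1}(I-\gamma\hat P_{\pi^*})x_t\ge x_t-\frac{\gamma(1-w_1)}{1-\gamma w_1}\|x_t\|_\infty.$$
Moreover,
$$(I-\gamma\hat P_\pi)^{-1}B_\pi=U+\gamma(1-\lambda)(I-\gamma\hat P_\pi)^{-1}\hat P_\pi U\ge U.$$
The last inequality in (9) thus yields $x_t-x_{t+1}\ge U-2\epsilon/(1-\gamma)$. Both bounds in (2) follow. □

The next lemma lets us determine a policy one state at a time.

**Lemma 2.** *Let $s_1,\dots,s_n$ be the states with more than one action, and let $\sigma$ be deterministic. Let $u_i$ be a continuously differentiable function of the policy at $s_1,\dots,s_i$. Suppose that, whenever $\pi=\sigma$ at $s_1,\dots,s_{i-1}$, the function $u_i$ has a positive derivative in each direction that shifts probability at $s_i$ from another action to $\sigma(s_i)$. Then, for all large $K$, the only critical point of $\sum_iK^{-i}u_i$ is $\sigma$. For fixed such $K$, this persists under sufficiently small uniform perturbations of the gradient.*

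*Proof.* By compactness, the stated derivatives are at least some $\eta>0$, and all derivatives in such directions are bounded in absolute value by some $M$. When $\pi=\sigma$ at the earlier states, the derivative of the sum at $s_i$ is at least $K^{-i}(\eta-M/(K-1))$. This margin is positive for large $K$ and survives small perturbations. By induction on $i$, every critical point equals $\sigma$. A critical point exists because a maximizer does. □

*Proof of tightness.* Put $\Delta=(2\epsilon-\delta)/(1-\gamma)$, with $\delta>0$ small enough that $\delta<\gamma(1-\lambda)\Delta$. Put $\rho=\gamma(1-w_1)\Delta$. Take an absorbing state $o$ with zero reward, together with the following deterministic transitions, where $b\in\{0,1\}$.

| State | Action | Next state | Model reward | Real reward |
|---|---|---|---|---|
| $z_b$ | leave | $o$ | $0$ | $0$ |
| $z_b$ | loop | $z_b$ | $\delta$ | $\delta-2\epsilon$ |
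| $y_l$, $1\le l\le n$ | enter $z_b$ | $z_b$ | $\delta$ | $\delta-2\epsilon$ |
| $y_l$, $2\le l\le n$ | continue | $y_{l-1}$ | $\rho$ | $\rho$ |

Subtracting $\epsilon$ from all model rewards gives $|\hat r-r|=\epsilon$ and changes $F_t$ only by a constant. We may therefore compute with the table.

Let $\sigma^b$ loop at $z_b$, leave $z_{1-b}$, and enter $z_b$ from every $y_l$. Suppose $\pi_t=\sigma^0$. Its real value $V$ is $-\Delta$ at $z_0$ and at every $y_l$, and zero elsewhere. Put $u_s=\mathbb E[\hat{\mathcal T}^N_\pi V](s)$. If $p_b$ is the probability of looping at $z_b$, then
$$u_{z_1}=\delta\sum_{j\ge0}w_j\gamma^jp_1^{j+1},\qquad u_{z_0}=\sum_{j\ge0}\gamma^jp_0^{j+1}\big[\delta w_j-\gamma\Delta(w_j-w_{j+1})\big].$$
The first has a positive derivative. The second has a negative derivative, since $w_j-w_{j+1}\ge(1-\lambda)w_j$.

Now let $\pi=\sigma^1$ at $z_0,z_1,y_1,\dots,y_{l-1}$, and put $S=\delta\sum_{j\ge1}w_j\gamma^j$. Then $u_{y_l}$ is linear in $\pi(\cdot|y_l)$. Its coefficients are $\delta+S$ for entering $z_1$, $\delta-\rho$ for entering $z_0$, and $S$ for continuing. Entering $z_1$ is strictly best.

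Apply Lemma 2 in the order $z_0,z_1,y_1,\dots,y_n$, with start weights proportional to $K^{-i}$ and any positive weight on $o$. The only critical point is $\sigma^1$. For large $K$, the same weights also send $\sigma^1$ to $\sigma^0$. Comparing with the policy that continues from $y_n$ to $y_1$ and then loops, we find for all $t$ that
$$x_t(y_n)\ge(1-\gamma^{n-1})\Big(\frac\rho{1-\gamma}+\Delta\Big)=(1-\gamma^{n-1})\frac{(1-\gamma w_1)(2\epsilon-\delta)}{(1-\gamma)^2}.$$
Let $n\to\infty$ and $\delta\to0$. □

### 7.4 Proof of Theorem 4

*Proof.* There exist $i\ge0$ and $j\ge1$ with $w_i,w_j>0$ and $w_{i+1}/w_i>w_{j+1}/w_j$. Indeed, $w_1>0$, since $N\equiv1$ is quasi-hyperbolic. Without such a pair, all defined ratios with index at least one would equal some $\lambda\ge w_1$. This would give $w_n=(w_1/\lambda)\lambda^n$ for all $n\ge1$, with $\lambda<1$ because $w_n\to0$, and $N$ would be quasi-hyperbolic.

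Choose $c$ such that
$$cw_{i+1}>w_i,\qquad\phi:=w_j-cw_{j+1}>0.$$
Then $c>1$. Since $w_n\to0$, we can choose $m$ so that $\alpha=3c/m$ satisfies $\alpha\sum_{n<m}w_n<\phi$.

**The MDP.** There are decision states $z,y,v_1,\dots,v_m$, an absorbing state $o$, and a *return line* of $h$ states that leads to $v_m$. States without a decision pay zero. Write $\operatorname{Ret}(p)$ for entering the line with probability $p$ and going to $o$ otherwise. The table lists rewards and transitions.

| State | Action 0 | Action 1 |
|---|---|---|
| $z$ | $0$, $\operatorname{Ret}(1/4)$ | $c$, $\operatorname{Ret}(1/2)$ |
| $y$ | $0$, to $o$ | $-1$, to $z$ |
| $v_1$ | $0$, to $y$ | $-\alpha$, $\operatorname{Ret}(1/2)$ |
| $v_l$, $l\ge2$ | $0$, to $y$ | $-\alpha$, to $v_{l-1}$ |

Let $\pi^b$ take action $b$ everywhere. Attach to each decision state $s$ an incoming path of length $\tau(s)$, where $\tau(z)=0$, $\tau(y)=i$ and $\tau(v_l)=j-1$. Rollouts will start at the beginnings of these paths.

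We first compute with $\gamma=1$, which is legitimate because every policy is absorbed in finite expected time. Let $u_s$ be the expected sum of the terms $w_{\tau(s)+n}\hat A(s_n,a_n)$ along a trajectory from $s_0=s$, stopped on reaching the line or $o$. In the order $z,y,v_1,\dots,v_m$, it depends only on the policy at $s$ and earlier states. It is linear in $\pi(\cdot|s)$. We check the hypothesis of Lemma 2 in both directions.

**From $\pi^0$ to $\pi^1$.** Here $V^{\pi^0}=0$, so advantages equal rewards. Suppose that the earlier states take action 1.

- At $z$, action 1 gains $c>0$.
- At $y$, action 1 gains $cw_{i+1}-w_i>0$.
- At $v_l$, action 0 gives $-\phi$, while action 1 gives $-\alpha\sum_{n<l}w_{j-1+n}>-\phi$.

**From $\pi^1$ to $\pi^0$.** The values of $\pi^1$ are
$$V(v_l)=-3c-l\alpha,\qquad V(z)=-2c,\qquad V(y)=-1-2c.$$
Action 1 has zero advantage. Action 0 has advantage $c/2$ at $z$, $e_y=1+2c$ at $y$, and $e_l=c-1+l\alpha>0$ at $v_l$. Suppose that the earlier states take action 0.

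- At $z$, action 0 gains $c/2>0$.
- At $y$, action 0 gives $w_ie_y$, which exceeds the value $w_{i+1}c/2$ of action 1.
- At $v_l$, action 0 gives $w_{j-1}e_l+w_je_y$. Action 1 gives zero if $l=1$, and $w_je_{l-1}+w_{j+1}e_y$ otherwise. Action 0 is strictly better, since $w$ is nonincreasing, $w_j>0$ and $e_l$ increases strictly with $l$.

The functions $u_s$ do not depend on $h$. Fix start weights, decreasing geometrically in the stated order, for which Lemma 2 applies in both directions.

**Passing to the full objective.** Split a trajectory into passes separated by the return line, numbered from zero. A pass visits each decision state at most once. Under any choice of actions, pass $n$ is reached with probability at most $2^{-n}$. For $n\ge1$, its contribution has absolute value at most $(m+2)w_h\|\hat A\|_\infty$.

Differentiating its expectation in $\pi(a|s)$ gives at most $n+1$ terms, each with the action forced at one visit to $s$. So the omitted passes change each partial derivative by at most
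$$(m+2)w_h\|\hat A\|_\infty\sum_{n\ge1}(n+1)2^{-n}=3(m+2)w_h\|\hat A\|_\infty.$$
Choose $h$ so that this is well within the margin of Lemma 2.

For this $h$, the contribution of each pass is polynomial in $(\pi,\gamma)$ and linear in $\hat A$, which is continuous at $\gamma=1$. The same summable bound shows that the gradients converge uniformly as $\gamma\uparrow1$. The margins therefore persist for all $\gamma\in[\gamma_0,1)$, for some $\gamma_0<1$. For each such $\gamma$, adding a sufficiently small start weight to every state preserves them and gives $\mu$ full support.

For $\gamma$ close to one, each of $\pi^0,\pi^1$ has an action of positive advantage at $z$. Both are thus suboptimal. □

The same margins give the claims about projected gradient ascent. Once the earlier states have reached their targets, each step raises the probability of the next target action by at least a fixed multiple of the step size, until it equals one. It then stays there.

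For $N\equiv k$ we have $j=k-1$, so the rollout defining $u_{v_l}$ contains only two decisions. With $z$ and $y$ settled, the comparisons at $v_l$ become $-2\alpha>-1$ and $e_l+e_y>e_{l-1}$, whatever the other $v$-states do. For $l=1$, the right side of the second is zero. Taking $K$ large enough for these margins as well, three large steps settle $z$, then $y$, and then all the $v_l$.
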